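\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}

\title{Distributed Whittle-like Server Allocation:\\ Maximal Stability and Tower-Type Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Whittle-like policy of Pattathil, Borkar and Kasbekar for a Markovian server cluster with $N$ replicated files and convex costs of a common polynomial order. We show that it is stable at every load $1-\eps<1$, as is every non-idling policy in which each server ranks its queues by its own increasing unbounded functions of their lengths. Its cost, however, can be a tower of exponentials in $1/\eps$. For generic heavy traffic limits with complete resource pooling, we find the exact height of this tower from the dual of a transportation problem. For $N\ge3$ the largest such height is $N-2$.
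\end{abstract}

\section{Introduction}

A server cluster in a Content Delivery Network keeps copies of each popular file on several servers, which may work on a request together \cite{Shah}. Each server must decide which of its files to transmit. Pattathil, Borkar and Kasbekar \cite{PBK} proposed a distributed rule for this, based on Whittle's relaxation \cite{Whittle}. The index of file $i$ at server $j$ is computed as if all other servers storing $i$ worked on $i$ alone, and each server transmits its most urgent file. They proved indexability and reported good performance in simulations. They did not prove stability or bound the cost.

This policy has an unusual feature: two servers may rank the same two queues in opposite orders, however long the queues are. In this paper, we ask how much this disagreement can cost. Let $1-\eps$ be the load, and write
\[
T_0(u)=u,\qquad T_{k+1}(u)=e^{T_k(u)}.
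\]
In statements about the Whittle-like policy, each of the $N$ files has at least two copies and a convex holding cost of order $x^p$. Our results are as follows.
\begin{enumerate}
\item \emph{Stability.} Every non-idling policy given by non-decreasing unbounded indices, one function for each file--server pair, is stable for all $\eps>0$, with an explicit exponential tail bound (Theorem~\ref{thm:stable}). No relation between the indices of different servers is needed. The cost of the Whittle-like policy is at most $T_{N-1}(C\eps^{-1}\log(2/\eps))$.

\item \emph{Growth of the cost.} Let the arrival rates increase along a ray to a generic point at which the whole cluster is the only bottleneck. A transportation problem then yields integers $0\le d\le D\le N-1$. If $D=d$, the cost $J$ of the Whittle-like policy is within a constant factor of the optimal cost, which has order $\eps^{-p}$. If $D>d$, then
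\[
\log^{(D)}J\asymp\log^{(d+1)}(1/\eps),
\]
where $\log^{(k)}$ is the $k$-fold logarithm. In this sense $J$ is a tower of exactly $D-d-1$ exponentials in $1/\eps$ (Theorems~\ref{thm:main} and~\ref{thm:whittle}).

\item \emph{Examples and a remedy.} For every $N\ge3$ there is a cluster with $J\ge T_{N-2}(\eps^{-c})$. The ten-server ring simulated in \cite{PBK} has $J\ge\exp(\eps^{-c})$ when its arrival rates are scaled up towards capacity. Truncating the index restores the order $\eps^{-p}$ whenever the whole cluster is the only bottleneck.
\end{enumerate}

We next discuss earlier work. Stability of Max-Weight policies goes back to \cite{TE}. In \cite{MS}, the generalized $c\mu$ rule is shown to be optimal in heavy traffic for strictly convex costs under complete resource pooling. In \cite{Meyn}, stability is proved for policies that are myopic for a wide class of functions. In these works all servers descend one common function of the state, and the analysis rests on that function. No such function is assumed here.

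In \cite{BJL}, parallel queues with monotone coupled service rates are studied by stochastic comparison. Our processes belong to this class, and we use the same monotonicity. The sharp criterion of \cite{BJL} requires the service rates to have uniform limits as the queues grow, which fails for index policies. Static priority rules can be unstable in parallel server systems with general service rates \cite{KAJS}.

In \cite{BW}, a safety stock of logarithmic size is used to keep a server from idling in heavy traffic. The need for such a stock is the bottom level of our towers. Closed forms for Whittle indices of birth and death bandits are given in \cite{LAV,AGV}, and Lemma~\ref{lem:index} is a calculation of that kind. The known optimality results for Whittle's policy are surveyed in \cite{Nino}.

These works do not cover indices that depend on the server in an arbitrary way. To the best of our knowledge, neither the stability theorem nor the tower-type growth has been found before. Our main tool, Lemma~\ref{lem:tilt}, compares the system at two nearby loads. It is a relative of Maurey's property $(\tau)$ \cite{Maurey} and of concentration inequalities on Poisson space \cite{Wu}. Contraction in $\ell^1$ was used to prove concentration for queues in \cite{LM}.

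Section~\ref{sec:model} describes the model, and Section~\ref{sec:struct} collects structural properties. Section~\ref{sec:stable} proves stability. Section~\ref{sec:heavy} treats heavy traffic, Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:conc} concludes.

We end this section with an informal account of the mechanism. The index of a file grows exponentially at a server that it cannot do without, and polynomially at its other servers. To keep some server busy, file 1 must hold about $\log(1/\eps)$ requests. Suppose that it shares another server with file 2, where its own index is exponential and that of file 2 is polynomial. File 2 then gets its share of that server only when it holds about $\eps^{-c}$ requests. If file 2 meets file 3 in the same way, file 3 needs about $\exp(\eps^{-c})$ requests, and so on.

\section{Model and problem formulation}\label{sec:model}

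We use the model of \cite{PBK}. There is a set $F$ of $N\ge2$ files and a finite set $S$ of servers. File $i$ is stored on a nonempty set $S_i$ of servers, and server $j$ stores a nonempty set $F_j$ of files. A pair $(i,j)$ with $j\in S_i$ is an \emph{edge}. Requests for file $i$ form a Poisson process of rate $\Lambda_i>0$ and have exponential sizes of mean one, all independent. Server $j$ has capacity $\mu_j>0$, and the capacities of servers working on the same file add up. The vector of queue lengths is $X(t)$, and $|x|=\sum_ix_i$.

For $A\subseteq F$, put $\Lambda(A)=\sum_{i\in A}\Lambda_i$ and $S(A)=\bigcup_{i\in A}S_i$. Define $\mu(U)$ for $U\subseteq S$ likewise, and choose the unit of time so that $\mu(S)=1$. The \emph{load} is
\[
1-\eps=\max_{\emptyset\ne A\subseteq F}\frac{\Lambda(A)}{\mu(S(A))}.
\]
We assume $\eps>0$, since otherwise no policy is stable, i.e., positive recurrent.

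A \emph{local index policy} is given by non-decreasing unbounded functions $W_{ij}$ on $\mathbb Z_+$, one for each edge, with $W_{ij}(0)=0<W_{ij}(1)$. In state $x$, server $j$ idles if all its queues are empty. Otherwise it serves, at full rate, the file $i\in F_j$ with the largest $W_{ij}(x_i)$. Ties are broken by a fixed order, which may depend on $j$. Max-Weight is the case $W_{ij}(x)=x$.

\medskip
\noindent\textbf{Cost assumption:} The holding costs $f_i\ge0$ are convex and strictly increasing, and $f_i(x)\asymp x^p$ as $x\to\infty$, for a common $p\ge1$.
\medskip

The cost of a stable policy is $J=\E\sum_if_i(X_i)$ in steady state. We write $J^*$ for the optimal long run average cost.

We now recall the Whittle-like policy. Whenever we discuss it, we assume $|S_i|\ge2$ for all $i$, so that
\[
a_{ij}:=\mu(S_i\setminus\{j\})>0.
\]
Fix an edge $(i,j)$ and $x\ge1$. Consider queue $i$ alone, served at rate $a_{ij}$ in the states $1,\dots,x$ and at rate $a_{ij}+\mu_j$ above $x$. Add $\lambda$ to the cost rate $f_i$ in the states $0,\dots,x$. Let $\beta$ be the average cost and $V$ the relative value function, which has polynomial growth. The index of \cite[Section 4.2]{PBK} is the $\lambda$ for which $\lambda=\mu_j(V(x-1)-V(x))$, and a server chooses the file with the smallest index. Equivalently, it chooses the largest value of $W_{ij}(x):=-\lambda/\mu_j$, where $W_{ij}(0)=0$.

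We shall often use the inequality
\begin{equation}\label{eq:tower}
T_k(cu)\ge c\,T_k(u)\qquad(c,u\ge1),
\end{equation}
which follows by induction from $e^{cu}\ge ce^u$. It also gives $T_k(cu)\ge T_k(u)^c$ for $k\ge1$.

\section{Structural Properties of the Index and the Queues}\label{sec:struct}

\begin{lemma}\label{lem:index}
Let $\rho=\Lambda_i/a_{ij}$, $\sigma=\Lambda_i/\mu(S_i)$ and $\bar f_i(x)=(1-\sigma)\sum_{n\ge0}\sigma^nf_i(x+n)$. The Whittle-like index is
\begin{equation}\label{eq:index}
W_{ij}(x)=\frac1{a_{ij}}\sum_{y=0}^{x-1}\rho^y\big(\bar f_i(x)-f_i(y)\big).
\end{equation}
It defines a local index policy. There are $c,C>0$, independent of the arrival rates, such that for $x\ge1$,
\begin{equation}\label{eq:growth}
c\max\{x^p,\rho^{x-1}\}\le W_{ij}(x)\le C\Big(x+\frac1{1-\sigma}\Big)^p\sum_{y<x}\rho^y .
\end{equation}
\end{lemma}

\begin{proof}
Write $a=a_{ij}$, $\Delta(y)=V(y)-V(y-1)$ with $\Delta(0)=0$, and $W=W_{ij}(x)=\Delta(x)$. With $\lambda=-\mu_jW$, the equations for $V$ become
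\begin{align*}
\beta+\mu_jW&=f_i(y)+\Lambda_i\Delta(y+1)-a\Delta(y), && y<x,\\
\beta&=f_i(y)+\Lambda_i\Delta(y+1)-(a+\mu_j)\Delta(y), && y\ge x.
\end{align*}
Sum the first line with weights $\rho^y$ and the second with weights $(1-\sigma)\sigma^{y-x}$. Both sums telescope, and we get
\[
(\beta+\mu_jW)\sum_{y<x}\rho^y=\sum_{y<x}\rho^yf_i(y)+a\rho^xW,
\qquad
\beta+\mu_jW=\bar f_i(x)-a(1-\rho)W.
\]
Eliminating $\beta$ gives \eqref{eq:index}. Each term in \eqref{eq:index} is positive and increasing in $x$. The terms $y=0$ and $y=x-1$ give the lower bound in \eqref{eq:growth}, the latter by convexity. The upper bound follows from $\bar f_i(x)\le C(x+(1-\sigma)^{-1})^p$.
\end{proof}

Now fix any local index policy. We construct the process from independent Poisson clocks, one for each file and one for each server. When the clock of file $i$ rings, the state $x$ becomes $\Gamma_i(x)=x+e_i$, where $e_i$ is a unit vector. When the clock of server $j$ rings, it becomes $\Gamma_j(x)=x-e_i$ if $j$ serves $i$ in state $x$, and $\Gamma_j(x)=x$ if $j$ idles. Under $\PP^s$, $s\in\mathbb R$, the clocks have rates $e^s\Lambda_i$ and $e^{-s}\mu_j$, \emph{with the indices unchanged}. Thus $\PP=\PP^0$.

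We also need the process \emph{confined to a box} $B=\{x:l\le x\le m\}$, where $0\le l_i\le m_i\le\infty$. The servers choose files as before, but jumps out of $B$ are suppressed. Equivalently, each $\Gamma$ is followed by the coordinatewise projection $\Pi_B$ onto $B$. Let $\mathcal G$ be the class of functions $g$ on $B$ with $0\le g(x+e_k)-g(x)\le1$ whenever $x,x+e_k\in B$.

\begin{lemma}\label{lem:mono}
\begin{enumerate}
\item[(a)] If $g\in\mathcal G$, then $x\mapsto\E_xg(X(t))$ is in $\mathcal G$, for any clock rates.
\item[(b)] If two confined processes use the same clocks, and $l\le l'$, $m\le m'$, $X(0)\le X'(0)$, then $X(t)\le X'(t)$ for all $t$.
\item[(c)] If $X(0)=l$, the law of $X(t)$ under $\PP^s$ is stochastically non-decreasing in $t$ and in $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
We claim that $\Gamma(x+e_k)-\Gamma(x)$ is always zero or a unit vector. This is clear for arrivals. Passing from $x$ to $x+e_k$ can only raise the indices of file $k$. So a server either keeps its choice, and the difference is $e_k$, or switches to $k$, and the difference is $x-\Gamma_j(x)$. This proves the claim. The map $\Pi_B$ has the same property, and the property is preserved under composition. This gives (a). It also shows that all the maps preserve order. Since $\Pi_B$ is monotone in $l$ and $m$, (b) follows.

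Monotonicity in $t$ follows from (b) and the Markov property, because $l$ is the least state. Raising $s$ adds arrival rings, which move the state up, and removes service rings, which move it down. This gives monotonicity in $s$.
\end{proof}

The next lemma turns a small probability of being short at one load into a high probability of being short at a slightly lower load.

\begin{lemma}\label{lem:tilt}
For any box and initial state, any $g\in\mathcal G$, any $\theta>0$ and all real $s,y$ and $n\ge0$,
\[
\PP^s\big(g(X(t))\ge y+n\big)\;\PP^{s+\theta}\big(g(X(t))\le y\big)\le e^{-\theta n}.
\]
\end{lemma}

\begin{proof}
The argument does not use the load, so we may take $s=0$. Truncating $g$ to $[y,y+n]$, we may assume that it is bounded. Let $v(t,x)$ be the mean of $g(X(t))$ from the initial state $x$ when the clocks have rates $\Lambda_i(e^\theta-1)/\theta$ and $\mu_j(1-e^{-\theta})/\theta$. Put
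\[
z_i=v(t,\Pi_B\Gamma_ix)-v(t,x),\qquad z'_j=v(t,x)-v(t,\Pi_B\Gamma_jx).
\]
These lie in $[0,1]$ by Lemma~\ref{lem:mono}(a). The backward equation reads
\[
\theta\,\partial_tv=(e^\theta-1)\sum_i\Lambda_iz_i-(1-e^{-\theta})\sum_j\mu_jz'_j .
\]
Let $Q^s$ be the generator under $\PP^s$. By convexity, $e^{\pm\theta z}-1\le z(e^{\pm\theta}-1)$ for $z\in[0,1]$. Hence
\begin{align*}
e^{-\theta v}Q^0e^{\theta v}&=\sum_i\Lambda_i(e^{\theta z_i}-1)+\sum_j\mu_j(e^{-\theta z'_j}-1)\le\theta\,\partial_tv,\\
e^{\theta v}Q^\theta e^{-\theta v}&=\sum_ie^\theta\Lambda_i(e^{-\theta z_i}-1)+\sum_je^{-\theta}\mu_j(e^{\theta z'_j}-1)\le-\theta\,\partial_tv .
\end{align*}
So $e^{\theta v(t-t',X(t'))}$, $0\le t'\le t$, is a bounded supermartingale under $\PP^0$, and its reciprocal is one under $\PP^\theta$. Therefore
\[
\E^0_xe^{\theta g(X(t))}\;\E^\theta_xe^{-\theta g(X(t))}\le e^{\theta v(t,x)}e^{-\theta v(t,x)}=1 .
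\]
Applying Markov's inequality to each factor completes the proof.
\end{proof}

Finally, let $A$ be a set of files on which the box imposes no constraint. Write $\phi_j(A)$ for the probability under $\PP^s$ that server $j$ serves a file of $A$ at time $t$. Then
\begin{equation}\label{eq:flow}
\frac{d}{dt}\,\E^s\sum_{i\in A}X_i(t)=e^s\Lambda(A)-e^{-s}\sum_j\mu_j\phi_j(A).
\end{equation}
If $X(0)=l$, this derivative is non-negative by Lemma~\ref{lem:mono}(c).

\section{Stability}\label{sec:stable}

Let $\Phi(y)$ be the largest $x$ such that $W_{ij}(x)\le W_{i'j}(y)$ for some server $j$ and some $i,i'\in F_j$, possibly equal. Then $y\le\Phi(y)<\infty$ and $\Phi(0)=0$.

\begin{theorem}\label{thm:stable}
Every local index policy is stable at every load $1-\eps<1$. More precisely, let
\[
\theta=\frac{\eps}{4N},\quad\delta=\frac{\eps}{3N},\quad b=\Big\lceil\frac2\theta\log\frac1\delta\Big\rceil,\quad L_0=0,\quad L_{k+1}=\Phi(L_k)+b .
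\]
Then the stationary law satisfies $\pi(X_i\ge L_N+n)\le\delta e^{-\theta n}$ for all $i$ and $n\ge0$.
\end{theorem}

\begin{proof}
Start from the empty state and fix $t$. For $k=0,\dots,N$ we find a set $H_k$ of $k$ files such that
\begin{equation}\label{eq:ind}
\PP^{(N-k)\theta}\big(X_i(t)\ge L_k+n\big)\le\delta e^{-\theta n}\qquad(i\in H_k,\ n\ge0).
\end{equation}
Take $H_0=\emptyset$. Given $H_k$ with $k<N$, put $A=F\setminus H_k$ and $s=(N-k)\theta\le\eps/4$. By \eqref{eq:flow},
\[
\sum_{j\in S(A)}\mu_j\phi_j(A)\le e^{2s}\Lambda(A)\le e^{-\eps/2}\mu(S(A))\le(1-N\delta)\,\mu(S(A)).
\]
So some $j\in S(A)$ serves no file of $A$ with probability at least $N\delta$. Choose $i\in A\cap F_j$. By \eqref{eq:ind} with $n=0$, with probability at least $(N-k)\delta\ge\delta$, server $j$ either idles or serves a queue shorter than $L_k$. In both cases $X_i(t)\le\Phi(L_k)$. Lemma~\ref{lem:tilt} now gives
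\[
\PP^{s-\theta}\big(X_i(t)\ge\Phi(L_k)+b+n\big)\le\delta^{-1}e^{-\theta(b+n)}\le\delta e^{-\theta n}.
\]
Put $H_{k+1}=H_k\cup\{i\}$. The bounds for the files of $H_k$ persist by Lemma~\ref{lem:mono}(c).

For $k=N$, \eqref{eq:ind} holds for all files, with the true rates and with constants independent of $t$. Hence the laws of $X(t)$ are tight. The chain is irreducible, so it is positive recurrent, and the bound passes to the limit.
\end{proof}

\begin{corollary}\label{cor:universal}
The Whittle-like policy is stable at every load $1-\eps<1$, and
\[
J\le T_{N-1}\big(C\eps^{-1}\log(2/\eps)\big),
\]
where $C$ does not depend on the arrival rates.
\end{corollary}

\begin{proof}
In \eqref{eq:growth} we have $\rho\le1/a_{ij}$ and $(1-\sigma)^{-1}\le1/\eps\le b$. So there is $C\ge1$ with $\Phi(y)+b\le e^{Cy}$ for all $y\ge b$. Since $L_1=b$, induction and \eqref{eq:tower} give $L_k\le T_{k-1}(C^{k-1}b)$. The tail bound gives $J=O(L_N^p)$, and the claim follows from \eqref{eq:tower}.
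\end{proof}

\section{The Cost in Heavy Traffic}\label{sec:heavy}

Call $A\subset F$ \emph{proper} if $A\ne\emptyset,F$. Call a positive vector $\Lambda^*$ \emph{pooled} if $\Lambda^*(F)=1$ and $\Lambda^*(A)<\mu(S(A))$ for all proper $A$. This is complete resource pooling. In this section $\Lambda^*$ is pooled and $\Lambda=(1-\eps)\Lambda^*$, so the load is $1-\eps$.

Let $\chi_{ij}\in\{0,1\}$ be labels on the edges and let $\kappa\ge1$ be an integer. A local index policy has \emph{type} $(\chi,\kappa)$ if it can be described by indices that satisfy
\[
T_{\chi_{ij}}(x/\kappa)\le W_{ij}(x)\le T_{\chi_{ij}}(\kappa x)\qquad(x\ge\kappa).
\]
We treat all policies of a given type, and return to the Whittle-like policy in Section~\ref{sec:back}.

\subsection{Height functions}

For $h\in\mathbb Z^F$ put $q_j=\max_{i\in F_j}(h_i+\chi_{ij})$. An edge $(i,j)$ is \emph{tight} if $h_i+\chi_{ij}=q_j$. Let $S_h(A)$ be the set of servers joined to $A$ by a tight edge. We call $h$ a \emph{height function} if $\min_ih_i=0$ and
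\begin{equation}\label{eq:height}
\Lambda^*(A)<\mu(S_h(A))\quad\text{for all proper }A.
\end{equation}
We then define
\[
D=\max_{i\in F}h_i,\qquad d=\min_{j\in S}\ \max_{i\in F_j}h_i .
\]
A \emph{flow} is a vector $\xi\ge0$ on the edges with $\sum_j\xi_{ij}=\Lambda^*_i$ and $\sum_i\xi_{ij}=\mu_j$. By \eqref{eq:height} and Hall's theorem, some flow uses only tight edges. So $(h,q)$ is an optimal dual solution of the transportation problem of maximizing $\sum\chi_{ij}\xi_{ij}$ over flows.

\begin{lemma}\label{lem:height}
\begin{enumerate}
\item[(a)] There is at most one height function, and it has $D\le N-1$.
\item[(b)] A height function exists if $\Lambda^*$ is \emph{generic}, meaning that $\Lambda^*(A)\ne\mu(U)$ for all proper $A$ and all $U\subseteq S$.
\item[(c)] Suppose that a flow uses only tight edges, and that the edges it uses connect $F\cup S$. Then \eqref{eq:height} holds. In particular, such a flow certifies that $\Lambda^*$ is pooled.
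\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $h\ne h'$ be height functions. The set $A$ on which $h'-h$ is largest is proper. At a server of $S_h(A)$, every edge that is tight for $h'$ leads to $A$. So $S_h(A)$ and $S_{h'}(F\setminus A)$ are disjoint. But their capacities add up to more than $1$ by \eqref{eq:height}, a contradiction.

Next let $1\le n\le D$ and $A=\{i:h_i\ge n\}$. By the same count, $S_h(A)$ meets $S_h(F\setminus A)$. Two files with tight edges to one server differ in height by at most one, so some file has height $n$. Thus $h$ takes all the values $0,\dots,D$.

(b) The function $\Psi(h)=\sum_j\mu_jq_j-\sum_i\Lambda^*_ih_i$ is unchanged when a constant is added to $h$. If $\min h=0$, then $\chi\ge0$ gives
\[
\Psi(h)\ge\sum_{n=1}^{\max h}\Big[\mu\big(S(\{h\ge n\})\big)-\Lambda^*(\{h\ge n\})\Big].
\]
This tends to infinity with $\max h$, because $\Lambda^*$ is pooled. So $\Psi$ has a minimizer $h\in\mathbb Z^F$ with $\min h=0$. For proper $A$,
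\[
0\le\Psi(h+1_A)-\Psi(h)=\mu(S_h(A))-\Lambda^*(A),
\]
and genericity makes the inequality strict.

(c) The servers that send flow to a proper set $A$ lie in $S_h(A)$. By connectedness, one of them also sends flow outside $A$.
\end{proof}

Until the end of Section~\ref{sec:mainsub}, we assume that a height function $h$ exists and fix a policy of type $(\chi,\kappa)$. Constants depend only on the network, $\Lambda^*$, $\chi$ and $\kappa$. Put $K=2\kappa^2$.

\begin{lemma}\label{lem:scale}
Let $(i,j)$ be tight, $i'\in F_j$ and $u\ge\kappa$. If $x\ge T_{h_i}(Ku)$ and $y\le T_{h_{i'}}(u)$, then $W_{ij}(x)>W_{i'j}(y)$.
\end{lemma}

\begin{proof}
By \eqref{eq:tower}, $x/\kappa\ge T_{h_i}(2\kappa u)$, so $W_{ij}(x)\ge T_{q_j}(2\kappa u)$. Likewise $\kappa\max\{y,\kappa\}\le T_{h_{i'}}(\kappa u)$, so $W_{i'j}(y)\le T_{h_{i'}+\chi_{i'j}}(\kappa u)\le T_{q_j}(\kappa u)$.
\end{proof}

\subsection{Freezing one queue}

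We show that the length of one queue determines the scale of all the others. The constants $\theta,\delta,b$ are now chosen afresh, independently of $\eps$. Take $\eta\in(0,1/4]$ with
\[
\Lambda^*(A)+4\eta\le\mu(S_h(A))\quad\text{for all proper }A.
\]
Take $\theta,\eps_0\in(0,1)$ such that $|e^s(1-\eps)-1|\le\eta$ for $|s|\le N\theta$ and $0\le\eps\le\eps_0$. Put
\[
\delta=\eta/N,\qquad b=2\theta^{-1}\log(1/\delta),\qquad R=(2K)^N .
\]
Given a file $r$ and a number $u\ge R\max\{b,\kappa\}$, let $L=\lceil T_{h_r}(u)\rceil$. Let $Y$ be the process confined to the box $\{x:x_r=L\}$, with all other queues initially empty. Put $t_0=2N^2T_D(Ru)/\eta$.

\begin{lemma}\label{lem:frozen}
For $\eps\le\eps_0$, every file $i$ and every real $n\ge0$,
\begin{align}
\PP\big(Y_i(t)\ge T_{h_i}(Ru)+n\big)&\le\delta e^{-\theta n}\qquad(t\ge0),\label{eq:up}\\
\PP\big(Y_i(t)\le T_{h_i}(u/R)-n\big)&\le\delta e^{-\theta n}\qquad(t\ge t_0).\label{eq:down}
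\end{align}
\end{lemma}

\begin{proof}
For $r\notin A$ and $|s|\le N\theta$, \eqref{eq:flow} gives
\begin{equation}\label{eq:flow2}
\Big|\frac d{dt}\E^s\sum_{i\in A}Y_i(t)-\Lambda^*(A)+\sum_j\mu_j\phi_j(A)\Big|\le2\eta .
\end{equation}
Also, by \eqref{eq:tower},
\begin{equation}\label{eq:absorb}
T_k(2w)\ge T_k(w)+b\qquad(w\ge b).
\end{equation}

\noindent\textbf{Upper tails.} Fix $t$ and put $u_k=(2K)^ku$. For $k=1,\dots,N$ we find a set $H_k\ni r$ of $k$ files such that
\[
\PP^{(N-k)\theta}\big(Y_i(t)\ge T_{h_i}(u_k)+n\big)\le\delta e^{-\theta n}\qquad(i\in H_k,\ n\ge0).
\]
We can take $H_1=\{r\}$, since $L<T_{h_r}(u_1)$. Given $H_k$ with $k<N$, put $A=F\setminus H_k$ and $s=(N-k)\theta$. The derivative in \eqref{eq:flow2} is non-negative, so
\[
\sum_j\mu_j\phi_j(A)\le\Lambda^*(A)+2\eta\le\mu(S_h(A))-2\eta .
\]
Hence some $j\in S_h(A)$ has $1-\phi_j(A)\ge\eta=N\delta$. Choose $i\in A$ with $(i,j)$ tight. With probability at least $\delta$, server $j$ either idles or serves some $i'\in H_k$ with $Y_{i'}(t)<T_{h_{i'}}(u_k)$. By Lemma~\ref{lem:scale}, $Y_i(t)<T_{h_i}(Ku_k)$ on this event. Lemma~\ref{lem:tilt} gives
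\[
\PP^{s-\theta}\big(Y_i(t)\ge T_{h_i}(Ku_k)+b+n\big)\le\delta e^{-\theta n}.
\]
By \eqref{eq:absorb} and Lemma~\ref{lem:mono}(c), we can take $H_{k+1}=H_k\cup\{i\}$. The case $k=N$ is \eqref{eq:up}.

Put $\tau=t_0/N$. Integrating \eqref{eq:up} and using monotonicity in $s$, we get
\begin{equation}\label{eq:mean}
\E^s|Y(t)|\le N\big(T_D(Ru)+\delta/\theta\big)\le2NT_D(Ru)=\eta\tau\qquad(s\le0,\ t\ge0).
\end{equation}

\noindent\textbf{Lower tails.} Put $w_k=u/(2K)^k$. For $k=1,\dots,N$ we find a new set $H_k\ni r$ of $k$ files such that
\[
\PP^{-(N-k)\theta}\big(Y_i(t)\le T_{h_i}(w_k)-n\big)\le\delta e^{-\theta n}\qquad(i\in H_k,\ n\ge0,\ t\ge(k-1)\tau).
\]
Again $H_1=\{r\}$ works. Given $H_k$ with $k<N$, put $A=F\setminus H_k$ and $s=-(N-k)\theta$. By \eqref{eq:mean} and the mean value theorem, the derivative in \eqref{eq:flow2} is at most $\eta$ at some time $t\in[(k-1)\tau,k\tau]$. At that time,
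\[
\sum_j\mu_j\phi_j(A)\ge1-\Lambda^*(H_k)-3\eta\ge\mu\big(S\setminus S_h(H_k)\big)+\eta .
\]
Hence some $j\in S_h(H_k)$ has $\phi_j(A)\ge\eta=N\delta$. Choose $i'\in H_k$ with $(i',j)$ tight. With probability at least $(N-1)\delta$, server $j$ serves a file of $A$ while $Y_{i'}(t)>T_{h_{i'}}(w_k)$. So there is a fixed $i\in A$ for which this happens with probability at least $\delta$. Lemma~\ref{lem:scale}, with $i$ and $i'$ exchanged, shows that $Y_i(t)>T_{h_i}(w_k/K)$ on this event. Lemma~\ref{lem:tilt} gives
\[
\PP^{s+\theta}\big(Y_i(t)\le T_{h_i}(w_k/K)-b-n\big)\le\delta e^{-\theta n}.
\]
By \eqref{eq:absorb}, $T_{h_i}(w_k/K)-b\ge T_{h_i}(w_{k+1})$. By Lemma~\ref{lem:mono}(c), all these bounds persist at later times and larger $s$. So we can take $H_{k+1}=H_k\cup\{i\}$. The case $k=N$ gives \eqref{eq:down}.
\end{proof}

\subsection{The stationary queue lengths}\label{sec:mainsub}

Let $\pi_\eps$ be the stationary law of the fixed policy at load $1-\eps$. A stationary law is unchanged when all rates are multiplied by one constant, and $(1-\eps)/(1-2\eps)\ge e^\eps$. So letting $t\to\infty$ in Lemma~\ref{lem:tilt} gives
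\begin{equation}\label{eq:stat}
\pi_{2\eps}(g\ge y+n)\;\pi_\eps(g\le y)\le e^{-\eps n/2}\qquad(g\in\mathcal G,\ n\ge0,\ \eps<1/2).
\end{equation}
Put $\ell=\log^{(d+1)}(1/\eps)$, so that $T_d(\ell)=\log(1/\eps)$.

\begin{theorem}\label{thm:main}
Let $\Lambda^*$ be pooled and suppose that a height function exists for $\chi$. There are $c,C,\eps_1>0$ such that, for $\eps\le\eps_1$, every policy of type $(\chi,\kappa)$ satisfies, in steady state,
\[
\max\Big\{\frac1\eps-1,\ T_D(c\ell)\Big\}\le\E|X|\le\frac1\eps+T_D(C\ell).
\]
If $D\ge d+2$, then also $\pi_\eps\big(X_r\ge T_D(c\ell)\big)\ge1-\eps$ for every file $r$ with $h_r=D$.
\end{theorem}

\begin{proof}
Throughout, $\eps$ is small enough. Let $I(x)\in[0,1]$ be the total capacity of the servers that idle in state $x$. It is non-increasing in $x$. The total $|X|$ jumps up at rate $1-\eps$ and down at rate $1-I(X)$, and its stationary moments are finite by Theorem~\ref{thm:stable}. As in the drift method \cite{ES}, we set the mean drifts of $|X|$ and $|X|^2$ to zero. This gives
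\begin{equation}\label{eq:drift}
\E I(X)=\eps,\qquad\eps\,\E|X|=1-\eps+\E\big[I(X)|X|\big].
\end{equation}
In particular, $\E|X|\ge1/\eps-1$.

\medskip
\noindent\textbf{Upper bound.} Take $u=3R\ell/\theta$ in Lemma~\ref{lem:frozen}, with any $r$. If $h_i\ge d$, then $T_{h_i}(u/R)\ge3\theta^{-1}\log(1/\eps)$ by \eqref{eq:tower}, and so $\PP(Y_i(t_0)=0)\le\eps^3$ by \eqref{eq:down}. Every server stores such a file. Hence $\E I(Y(t_0))\le N\eps^3$.

Note that $t_0\ge\max\{L,3\log(1/\eps)\}$. The number $\nu$ of clock rings in $[0,t_0]$ is Poisson with mean at most $2t_0$. So $\E e^{\nu-5t_0}\le e^{-t_0}\le\eps^3$, and both $\PP(\nu>5t_0)$ and $\E(\nu-5t_0)^+$ are at most $\eps^3$.

Let $X(0)=x$ with $|x|\ge6Nt_0$. Choose $r$ with $x_r\ge6t_0$, and run $Y$ with the same clocks. If $\nu\le5t_0$, then $X_r\ge L=Y_r$ throughout $[0,t_0]$. The maps $\Gamma$ preserve order, and the projection defining $Y$ changes only coordinate $r$. So induction over the rings gives $X(t_0)\ge Y(t_0)$ on this event. Thus
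\[
\E_xI(X(t_0))\le(N+1)\eps^3\qquad(|x|\ge6Nt_0).
\]
Now let $X$ be stationary. Use $|X(t_0)|\le|X(0)|+5t_0+(\nu-5t_0)^+$, and split according to whether $|X(0)|\ge6Nt_0$. Since $\E I(X)=\eps$, we get
\[
\E\big[I(X)|X|\big]\le(6N+5)t_0\,\eps+(N+1)\eps^3\,\E|X|+\eps^3 .
\]
With \eqref{eq:drift}, this gives $(1-(N+1)\eps^2)\E|X|\le1/\eps+(6N+5)t_0$. Hence $\E|X|\le1/\eps+O(t_0)$. Since $t_0$ is a constant multiple of $T_D(3R^2\ell/\theta)$, the upper bound follows from \eqref{eq:tower}.

\medskip
\noindent\textbf{Lower bound.} If $D\le d+1$, then $T_D(\ell/2)\le1/(2\eps)$ and nothing is left to prove. Let $D\ge d+2$ and $h_r=D$. Choose a server $j$ all of whose files have height at most $d$. Then $r\notin F_j$. Put $\gamma=e^{-1}(1-e^{-\mu_j})$, and fix $c_0\in(0,1)$ with $Nc_0\log(1/\gamma)\le1/3$.

Take $u=c_0\ell/R$ in Lemma~\ref{lem:frozen}. By \eqref{eq:tower}, $T_d(c_0\ell)\le c_0\log(1/\eps)$. So by \eqref{eq:up}, at any given time and with probability at least $1/2$, the queues of $F_j$ in $Y$ hold at most $n=\lceil Nc_0\log(1/\eps)\rceil$ requests in total. They are all empty $n$ time units later if each of the next $n$ unit intervals contains a ring of server $j$ and no arrival. This has probability at least $\gamma^n\ge\gamma\eps^{1/3}$. Hence
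\[
\E I(Y(t))\ge\tfrac12\mu_j\gamma\eps^{1/3}\ge2\eps\qquad(t\ge n).
\]
Let $X'$ be the process confined to $\{x:x_r\le L\}$, and start both $X'$ and $X$ empty. By Lemma~\ref{lem:mono}, $X'\le Y$, $X'\le X$, and $X(t)$ is stochastically smaller than $\pi_\eps$. So for $t\ge n$,
\[
\frac d{dt}\E|X'(t)|=\E I(X'(t))-\eps-\Lambda_r\PP(X'_r(t)=L)\ge\eps-\pi_\eps(X_r\ge L).
\]
Since $\E|X'(t)|$ is bounded, we conclude that
\[
\pi_\eps\big(X_r\ge T_D(c_0\ell/R)\big)\ge\eps .
\]

Apply this to the same policy with $2\eps$ in place of $\eps$, which lowers $\ell$ by a factor of at most two. With $c=c_0/(4R)$ and $L'=T_D(2c\ell)$, we get $\pi_{2\eps}(X_r\ge L')\ge2\eps$. Since $D\ge d+2$, we have $L'\ge T_{d+1}(2\ell)\ge\eps^{-2}$. Now \eqref{eq:stat} gives
\[
\pi_\eps(X_r\le L'/2)\le\frac{e^{-\eps L'/4}}{2\eps}\le\eps .
\]
As $L'/2\ge T_D(c\ell)$, this is the last assertion of the theorem. Halving $c$ gives the lower bound on the mean.
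\end{proof}

\subsection{The Whittle-like policy and a truncated version}\label{sec:back}

\begin{theorem}\label{thm:whittle}
Let $\Lambda^*$ be pooled, with $\Lambda^*_i\ne a_{ij}$ on every edge. Put
\[
\chi_{ij}=1\ \text{ if }\Lambda^*_i>a_{ij},\qquad\chi_{ij}=0\ \text{ if }\Lambda^*_i<a_{ij},
\]
and suppose that a height function exists. (These conditions hold for every generic pooled $\Lambda^*$.) Consider the Whittle-like policy for the rates $(1-\eps)\Lambda^*$. As $\eps\to0$, we have $J^*\asymp\eps^{-p}$, and the following hold.
\begin{enumerate}
\item[(a)] If $D=d$, then $\eps\,\E|X|\to1$ and $J=O(J^*)$.
\item[(b)] If $D>d$, then $T_D(c\ell)\le J\le T_D(C\ell)$ for some $c,C>0$. For $d=0$ this reads
\[
T_{D-1}(\eps^{-c})\le J\le T_{D-1}(\eps^{-C}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
First consider any policy covered by Theorem~\ref{thm:main}, and let $m$ be the mean of $|X|$ under $\pi_{\eps/2}$. By Markov's inequality and \eqref{eq:stat}, $\pi_\eps(|X|\ge2m+n)\le2e^{-\eps n/4}$. Together with Jensen's inequality and Theorem~\ref{thm:main}, this gives
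\begin{equation}\label{eq:cost}
c\max\{1/\eps,\,T_D(c\ell)\}^p\le J\le C\big(1/\eps+T_D(C\ell)\big)^p
\end{equation}
for suitable constants, which may now depend on the $f_i$.

Max-Weight has type $(0,1)$, and $h\equiv0$ is a height function for $\chi\equiv0$. So $J^*=O(\eps^{-p})$. Under any policy, $|X|$ dominates an $M/M/1$ queue of load $1-\eps$. So $J^*\asymp\eps^{-p}$.

For the Whittle-like policy and small $\eps$, the number $\sigma$ in Lemma~\ref{lem:index} stays away from $1$, because $\Lambda^*$ is pooled. The number $\rho$ also stays away from $1$, and it exceeds $1$ exactly when $\chi_{ij}=1$. The indices $W_{ij}^{1/p}$ describe the same policy. By \eqref{eq:growth}, it therefore has type $(\chi,\kappa)$ with $\kappa$ independent of $\eps$. So Theorem~\ref{thm:main} and \eqref{eq:cost} apply. Part (a) follows because $1/\eps=T_d(e^\ell)$, so that $T_d(C\ell)=o(1/\eps)$ by \eqref{eq:tower}. Part (b) follows from $1/\eps\le T_D(\ell)$ and \eqref{eq:tower}.
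\end{proof}

The towers disappear if the exponential growth of the index is removed.

\begin{corollary}\label{cor:cap}
Fix $M>0$, and replace the Whittle-like index by $\min\{W_{ij}(x),Mx^p\}$. The resulting policy is stable at every load below one. For every pooled $\Lambda^*$, it satisfies $\eps\,\E|X|\to1$ and $J=O(J^*)$.
\end{corollary}

\begin{proof}
By the lower bound in \eqref{eq:growth}, this is a local index policy of type $(0,\kappa)$, with $\kappa$ independent of $\eps$. Apply Theorem~\ref{thm:stable}, and then Theorem~\ref{thm:main} and \eqref{eq:cost} with $h\equiv0$.
\end{proof}

\section{Examples}\label{sec:examples}

We apply Theorem~\ref{thm:whittle} to three networks. In each case a flow certifies the height function through Lemma~\ref{lem:height}(c). We do not normalize the rates, since a change of time unit multiplies all the indices \eqref{eq:index} by one constant. The conditions involved are strict inequalities, so the conclusions survive small changes of $\mu$ and $\Lambda^*$ that keep $\Lambda^*(F)=\mu(S)$.

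\medskip
\noindent\textbf{The tallest tower.} Let $N\ge3$ and take servers $0,\dots,N$, with $\mu_j=2j+1$ for $j\le N-2$ and $\mu_{N-1}=\mu_N=3N$. The files are as follows.
\begin{itemize}
\item File $i$, for $1\le i\le N-2$, is on servers $i-1,i$ and has $\Lambda^*_i=2i$.
\item File $N-1$ is on servers $N-2,N-1,N$ and has $\Lambda^*_{N-1}=5N-1$.
\item File $N$ is on servers $N-1,N$ and has $\Lambda^*_N=2N$.
\end{itemize}
Then $\chi_{ij}=1$ exactly when $i\le N-1$ and $j\ge i$. With $h_i=i-1$, every edge is tight. Let each server $j\le N-2$ send $j+1$ to file $j+1$ and, if $j\ge1$, send $j$ to file $j$. Let each of the last two servers send $2N$ to file $N-1$ and $N$ to file $N$. This is a flow that uses every edge. So $D=N-1$, and $d=0$ because server $0$ stores only file 1. Hence
\[
T_{N-2}(\eps^{-c})\le J\le T_{N-2}(\eps^{-C}).
\]
By Lemma~\ref{lem:height}(a), no network with $N$ files covered by Theorem~\ref{thm:whittle} has a taller tower. Already $\mu=(1,3,9,9)$ and $\Lambda^*=(2,14,6)$ give $J\ge\exp(\eps^{-c})$.

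\medskip
\noindent\textbf{Nearly identical servers.} Let $n\ge2$. Take $2n$ servers and $2n$ files indexed modulo $2n$, with file $i$ on servers $i,i+1$. Let
\[
\mu_0<\mu_1<\dots<\mu_n>\mu_{n+1}>\dots>\mu_{2n}=\mu_0,\qquad\Lambda^*_i=\tfrac12(\mu_i+\mu_{i+1}).
\]
Each file has $\chi=1$ at its faster server and $\chi=0$ at its slower one. Let $q_j$ be the distance from $j$ to $0$ along the ring, and $h_i=\min\{q_i,q_{i+1}\}$. Every edge is tight, and $\xi_{ij}=\mu_j/2$ is a flow. So $D=n-1$ and $d=0$, and the tower has height $n-2$. This holds however close the capacities are to one another, although the constants depend on them.

\medskip
\noindent\textbf{The ring simulated in \cite{PBK}.} The last experiment in \cite[Section 5]{PBK} has ten files and ten servers, with file $i$ on servers $i,i+1$ modulo $10$, and linear costs. Multiplying its arrival rates by $23/20$ brings it to capacity. The table gives the resulting rates in units of $0.005$, together with $\chi$, $h$ and a flow.
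\[
\begin{array}{c|cccccccccc}
i&1&2&3&4&5&6&7&8&9&10\\\hline
\mu_i&40&60&40&40&60&40&40&60&40&40\\
\Lambda^*_i&46&69&23&46&69&23&46&69&23&46\\\hline
\chi_{i,i}&0&1&0&0&1&0&0&1&0&1\\
\chi_{i,i+1}&1&1&0&1&1&0&1&1&0&1\\
h_i&2&2&0&0&0&1&1&1&2&1\\\hline
\xi_{i,i}&15&29&0&17&31&2&19&33&4&21\\
\xi_{i,i+1}&31&40&23&29&38&21&27&36&19&25
\end{array}
\]
Every edge except $(3,3)$ is tight and carries flow, and these edges form a spanning path. So $D=2$, and $d=0$ because both files of server 4 have height zero. Hence
\[
\exp(\eps^{-c})\le J\le\exp(\eps^{-C})
\]
for small $\eps$, while the cost of Max-Weight has order $1/\eps$. The experiment was run at load $20/23$, where the Whittle-like policy was reported to beat Max-Weight. Our result is consistent with this, and shows that the comparison is reversed close enough to capacity. It does not locate the crossover.

\section{Conclusions and Future Work}\label{sec:conc}

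Servers that rank their queues by different unbounded indices cannot make this model unstable, but they can make the queues extremely long. For the Whittle-like policy at generic pooled points, a transportation problem gives the number of exponentials in the cost. At other points of the capacity boundary we have in general only Corollary~\ref{cor:universal}, whose tower is one level taller than that of our worst example. It remains to find the exact height there, and to find the exponent of the polynomial growth when $(D,d)=(1,0)$.

\end{document}
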